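# A short proof of the propagation bound for adaptive weights smoothing

Claude

*Autonomous unpublished manuscript*

**Summary:** The main theoretical result of Polzehl and Spokoiny (2000) bounds the probability that adaptive weights smoothing produces a zero weight on a constant image. It assumes Gaussian noise of known variance, the uniform kernel and neighborhood sizes that do not depend on the point. We give a short proof in the same setting and with the same constants. Looking only at the first test that fails reduces the iteration to a fixed list of Gaussian contrasts, and one variance formula covers the whole list. We also show that the companion bound for two regions is false as stated, and prove a corrected version with the same tools.

**Keywords:** adaptive smoothing; Gaussian maximal inequality; image restoration; propagation; separation.

## 1 Introduction

Adaptive weights smoothing (AWS) restores a piecewise constant image by averaging over growing neighborhoods. Each iteration uses the previous estimates to decide which observations enter the next average. The method is due to Polzehl and Spokoiny (2000), referred to below as PS. Their main theoretical result, Proposition 3.1, says that for a constant image and suitable thresholds, no observation is ever excluded, with high probability. This property is now called propagation. Their Proposition 3.2 concerns the separation of two regions.

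PS prove propagation by an induction on probabilities. They analyze the first iteration, transfer the analysis to later iterations on the event that nothing has gone wrong, treat the control step by a second calculation, and sum a recursion for the error.

Later theory deals with modified algorithms. The results of Polzehl and Spokoiny (2006) for exponential families rest partly on an assumption that the weights are independent of the observations. Becker and Mathé (2013) avoid this assumption, but require a propagation condition on the threshold, which is checked by simulation. Becker (2013) carries their approach over to misspecified models. We are not aware of a proof of the explicit bound of PS other than the original one.

The proof given here has no recursion for probabilities and no separate first step, and it never uses the distribution of an adaptive estimate. Adaptation and control are handled by the same formula.

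Its ingredients are not new. From PS we keep the observation that unit weights give ordinary means, together with the use of Gaussian tails and a union bound. Comparing means over nested windows goes back to Lepski (1990). Following two algorithms up to their first disagreement is a standard coupling argument, formalized for example in the "identical until bad" lemma of Bellare and Rogaway (2006). None of the cited results is used in the proofs.

Section 2 describes the procedure and Section 3 states the results. The appendix contains the complete proofs.

### 1.1 Model

At fixed design points $X_1,\dots,X_n$, with $n\ge2$, we observe

$$Y_i=f(X_i)+\varepsilon_i ,$$

where the $\varepsilon_i$ are independent $\mathcal N(0,\sigma^2)$ and $\sigma>0$ is known. For a nonempty set $S$ of design points, $|S|$ is its size and $\bar Y_S$ is the mean of the observations in it. The standard normal distribution function is $\Phi$.

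## 2 Adaptive weights smoothing

### 2.1 Preliminaries

AWS can be read as a sequence of tests, each asking whether two estimates are close. If every test is passed, the procedure just computes ordinary local means. After one failure the estimates become complicated functions of the data. However, whether any test fails is already settled at the first failure, and at that moment the estimates are still linear. The complicated part of the run therefore never has to be studied.

### 2.2 Parameters of the procedure

The assumptions are those of Section 3 of PS, and they hold throughout. The kernel is $K(x)=\mathbf 1(|x|\le1)$, the thresholds $\lambda$ and $\eta$ are positive, and there are $k^*\ge1$ iterations. Each point has deterministic neighborhoods

$$X_i\in U_0(X_i)\subset U_1(X_i)\subset\dots\subset U_{k^*}(X_i),$$

regarded as sets of design points. Their sizes $N_k=|U_k(X_i)|$ do not depend on $i$ and satisfy

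$$N_{k^*}=n,\qquad N_1+\dots+N_{k^*}\le Cn. \tag{1}$$

In particular $C\ge1$.

### 2.3 The procedure

**Initialization:** Put $\widehat f_0(X_i)=\bar Y_{U_0(X_i)}$ and $\widehat s_0(X_i)=\sigma N_0^{-1/2}$. For $k=1,\dots,k^*$, perform the adaptation step at all points and then the control step at all points.

**Adaptation:** For every $X_j\in U_k(X_i)$, test whether

$$|\widehat f_{k-1}(X_i)-\widehat f_{k-1}(X_j)|\le\lambda\,\widehat s_{k-1}(X_i). \tag{2}$$

The weight $w_k(X_i,X_j)$ is 1 if the test is passed and 0 otherwise. Let $V\subset U_k(X_i)$ be the set of points with weight 1; it contains $X_i$. Put $\widehat f_k(X_i)=\bar Y_V$ and $\widehat s_k(X_i)=\sigma|V|^{-1/2}$.

**Control:** For every $0\le l<k$, test whether

$$|\widehat f_l(X_i)-\widehat f_k(X_i)|\le\eta\,\widehat s_l(X_i). \tag{3}$$

If one of these tests fails, reset $\widehat f_k(X_i)$ and $\widehat s_k(X_i)$ to their values at iteration $k-1$.

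PS also stop when an iteration changes no estimate. A run stopped in this way is an initial segment of the full run, so our bounds on the weights apply to it as well.

## 3 Properties

### 3.1 A homogeneous region

**Proposition 3.1** *Let $f\equiv a$. Under the assumptions of Sections 1.1 and 2.2, the probability that at least one of the tests (2), (3) fails is at most*

$$\gamma_{k^*}=\tfrac12\,Cn^2\,e^{-\lambda^2/4}+\tfrac12\,nk^*(k^*+1)\,e^{-\eta^2/2}.$$

*In particular,*

$$\boldsymbol P\big(w_k(X_i,X_j)=0\ \text{ for some } k\le k^*,\ i \text{ and } X_j\in U_k(X_i)\big)\le\gamma_{k^*}.$$

This is Proposition 3.1 of PS, without their hypothesis $\lambda^2\ge(2+\delta)\log n$. When no test fails, $\widehat f_{k^*}$ equals the mean of all $n$ observations at every point.

PS obtain the factor $1/2$ in the first term by counting about $nN_k/2$ pairs at iteration $k$. That count is justified when $X_j\in U_k(X_i)$ implies $X_i\in U_k(X_j)$, which can fail for nearest neighbors. In our proof the factor comes from the Gaussian tail, so no symmetry is needed.

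### 3.2 The case of two regions

Let $f$ equal $a_1$ on $A_1$ and $a_2$ on its complement $A_2$. Write

$$A_m^\circ=\{X_i:U_0(X_i)\subset A_m\},\qquad \Delta=\sigma^{-1}N_0^{1/2}|a_1-a_2|.$$

Let $p$ be the probability that, at some iteration, a weight computed between a point of $A_1^\circ$ and a point of $A_2^\circ$ is nonzero. Proposition 3.2 of PS asserts that

$$p\le\tfrac12\,Cn^2\exp\{-(\Delta-2\eta)^2/4\}, \tag{4}$$

where $\Delta\ge2\eta$ is implicit. The right side does not involve $\lambda$, because this threshold is lost in one inequality of their proof. The next result corrects the statement.

**Proposition 3.2** *Under the assumptions of Sections 1.1 and 2.2, put $\tau=\lambda$ if $N_0=1$, and $\tau=\lambda N_0^{1/2}+2\eta$ if $N_0>1$.*

*(a) If $\Delta\ge\tau$, then*

$$p\le\tfrac12\,n^2\exp\{-(\Delta-\tau)^2/4\}.$$

*In particular, (4) holds if $N_0=1$ and $\lambda\le2\eta\le\Delta$.*

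*(b) Let $N_0=1$ and $\lambda>2\eta$, and suppose that $U_1(X_i)$ meets $A_2$ for some $X_i\in A_1$. Then (4) is false for all sufficiently large $\Delta$, the other parameters being fixed.*

The default values $N_0=1$, $\lambda=3$, $\eta=4$ of PS satisfy $\lambda\le 2\eta$.

For $N_0>1$, the proof of (a) is the argument of PS with the threshold restored. For $N_0=1$ it does not rely on the control step: once the regions are separated, averaging within them keeps them apart. Becker and Mathé (2013) also use separation to confine smoothing to one region. Here this takes the form of a deterministic invariant.

## 4 Conclusions

The propagation bound of PS follows, with its original constants, from one observation about the first failed test, one variance formula and an elementary Gaussian inequality. Their separation bound cannot hold as stated, but a corrected version follows from the same formula and inequality. We do not claim that the corrected threshold is optimal when $N_0>1$. Like the proofs of PS, ours concern the uniform kernel and known variance, and do not cover the kernel $\exp(-x^2)$ used in their simulations.

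## Appendix: Proofs

We use the Gaussian union bound in the following form.

**Lemma** *Let $L\ge4$ and $t\ge0$. For any family of at most $L$ centered normal variables $\xi_r$ with variances at most 1,*

$$\boldsymbol P\big(|\xi_r|\ge t\text{ for some }r\big)\le\tfrac12\,L\,e^{-t^2/2}.$$

**Proof.** For $t\le t_0=\sqrt{2\log2}$ the right side is at least 1. For a standard normal $\xi$, the function

$$e^{t^2/2}\,\boldsymbol P(|\xi|\ge t)=\sqrt{2/\pi}\int_0^\infty e^{-tu-u^2/2}\,du$$

decreases in $t$, and its value at $t_0$ is $4\{1-\Phi(t_0)\}=0.47\ldots<1/2$. So for $t>t_0$ each event $\{|\xi_r|\ge t\}$ has probability at most $\frac12e^{-t^2/2}$. Sum over $r$. □

**Proof of Proposition 3.1.** For fixed nonempty sets $S,T$ of design points, put $Z(S,T)=\sigma^{-1}|S|^{1/2}(\bar Y_S-\bar Y_T)$. This variable is normal, and it is centered because $f$ is constant. Since $\operatorname{Cov}(\bar Y_S,\bar Y_T)=\sigma^2|S\cap T|/(|S||T|)$,

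$$\operatorname{Var}Z(S,T)=\frac{|S|+|T|-2|S\cap T|}{|T|}. \tag{5}$$

This is at most 2 if $|S|=|T|$, and at most 1 if $S\subset T$.

Suppose that some test fails, and take the first failure in the order of execution. Before it, all weights are 1 and nothing is reset. Hence all values computed so far are $\widehat f_k(X_i)=\bar Y_{U_k(X_i)}$ and $\widehat s_k(X_i)=\sigma N_k^{-1/2}$. By (2) and (3), the failure therefore says that for some $i$ and $1\le k\le k^*$,

$$\begin{aligned}
&\big|Z\big(U_{k-1}(X_i),U_{k-1}(X_j)\big)\big|>\lambda&&\text{for some }X_j\in U_k(X_i),\quad\text{or}\\
&\big|Z\big(U_l(X_i),U_k(X_i)\big)\big|>\eta&&\text{for some }0\le l<k.
\end{aligned}$$

All sets in this list are deterministic. The first line involves at most $Cn^2$ variables by (1), each of variance at most 2. The second involves at most $nk^*(k^*+1)$ variables, each of variance at most 1. Both of these upper bounds on the counts are at least 4. The lemma, applied to $Z/\sqrt2$ with $t=\lambda/\sqrt2$ and to $Z$ with $t=\eta$, gives the two terms of $\gamma_{k^*}$. □

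**Proof of Proposition 3.2.** We may assume $a_1<a_2$, and that $A_1^\circ$ and $A_2^\circ$ are nonempty.

(a) For $X_i\in A_1^\circ$ and $X_j\in A_2^\circ$, the variable $Z(U_0(X_j),U_0(X_i))$ has mean $\Delta$. Its variance is 2 by (5), which does not depend on $f$. Apply the lemma to the variables $(Z-\Delta)/\sqrt2$, with $L=n^2$ and $t=(\Delta-\tau)/\sqrt2$. Outside an event whose probability is at most the asserted bound,

$$\widehat f_0(X_j)-\widehat f_0(X_i)>\tau\sigma N_0^{-1/2}\qquad\text{for all }X_i\in A_1^\circ,\ X_j\in A_2^\circ. \tag{6}$$

Assume (6). Since always $\widehat s_k\le\sigma$, it suffices to show that $\widehat f_k(X_j)-\widehat f_k(X_i)>\lambda\sigma$ for all these pairs and all $k$, where $\widehat f_k$ is the value after the control step.

Let $N_0>1$. Every retained estimate is either the initial one or has passed (3) with $l=0$. It thus lies within $\eta\sigma N_0^{-1/2}$ of the initial one. By (6), the difference exceeds $(\tau-2\eta)\sigma N_0^{-1/2}=\lambda\sigma$.

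Let $N_0=1$. Then $\widehat f_0(X_i)=Y_i$, and every design point lies in $A_1^\circ$ or $A_2^\circ$. Let $b_1$ be the largest observation in $A_1$ and $b_2$ the smallest in $A_2$, so that $b_2-b_1>\lambda\sigma$ by (6). The property

$$\widehat f_k\le b_1\ \text{ on }A_1^\circ,\qquad \widehat f_k\ge b_2\ \text{ on }A_2^\circ$$

holds for $k=0$. If it holds for $k-1$, all weights $w_k$ between the regions vanish. Each $\widehat f_k(X_i)$ is then a mean of observations from the region of $X_i$, or equals $\widehat f_{k-1}(X_i)$. So the property holds for every $k$, as required.

The last assertion of (a) follows because $C\ge1$.

(b) Take $X_i\in A_1$ and $X_j\in U_1(X_i)\cap A_2$. The variable $D=(Y_j-Y_i)/\sigma$ is $\mathcal N(\Delta,2)$, and $w_1(X_i,X_j)=1$ exactly when $|D|\le\lambda$. Fix $\mu$ with $2\eta<\mu<\lambda$. For $\Delta\ge\lambda$, the density of $D$ increases on $[\mu,\lambda]$, so

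$$p\ge\boldsymbol P(\mu\le D\le\lambda)\ge\frac{\lambda-\mu}{\sqrt{4\pi}}\exp\{-(\Delta-\mu)^2/4\}.$$

Since $\mu>2\eta$, the ratio of this lower bound to the right side of (4) tends to infinity as $\Delta\to\infty$. □

## References

[1] Becker, S. (2013) The Propagation-Separation Approach: Consequences of model misspecification. WIAS Preprint 1877, arXiv:1312.0154.

[2] Becker, S. and Mathé, P. (2013) A different perspective on the Propagation-Separation Approach. *Electron. J. Statist.*, **7**, 2702–2736. Preprint version: arXiv:1302.1129.

[3] Bellare, M. and Rogaway, P. (2006) The security of triple encryption and a framework for code-based game-playing proofs. In *Advances in Cryptology, EUROCRYPT 2006*, Lecture Notes in Computer Science, **4004**, 409–426. Berlin: Springer.

[4] Lepski, O. V. (1990) On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.*, **35**, 454–466.

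[5] Polzehl, J. and Spokoiny, V. G. (2000) Adaptive weights smoothing with applications to image restoration. *J. R. Statist. Soc.*, Ser. **B**, **62**, 335–354.

[6] Polzehl, J. and Spokoiny, V. (2006) Propagation-separation approach for local likelihood estimation. *Probab. Theory Related Fields*, **135**, 335–362.
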